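# A Short Proof of the Density Rodeo Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the density rodeo of Liu, Lafferty and Wasserman, a greedy rule for choosing the $d$ bandwidths of a kernel estimator when only $r$ variables are relevant. Their main theorem describes its running time, selected bandwidths and risk. We give a short proof that needs neither normal approximation nor exponential inequalities. The signal-to-noise ratio of each coordinate decays geometrically, so only boundedly many runs of the algorithm matter, and Chebyshev's inequality can be summed along each of them.

The theorem as printed is false because of boundary effects, and we give counterexamples. We prove all of its conclusions, for the original algorithm and threshold, after two corrections: the kernel has compact support, and the integrated risk omits a boundary layer of vanishing width. The same argument shows what remains true for the Gaussian kernel.

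**Keywords:** density estimation, rodeo, bandwidth selection, sparsity, Chebyshev's inequality

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $[0,1]^d$. With two derivatives, a kernel estimator of $f$ has squared error of order $n^{-4/(4+d)}$ at an interior point. Liu, Lafferty and Wasserman [1, 2] sought a faster rate under the model

$$f(y)=g(y_1,\dots,y_r)\,b(y),\qquad b_{jj}=0\ \text{ for all } j, \tag{1}$$

where subscripts on $f$ and $b$ denote partial derivatives. Their method adapts the regression rodeo [3]: it reduces each bandwidth for as long as the derivative of the estimator with respect to that bandwidth is significant.

Their main result is Theorems 1 and 2 of [1], the version to which all our comments refer. It says that the irrelevant bandwidths never move and that the algorithm stops after about $(4+r)^{-1}\log_{1/\beta}n$ rounds, where $\beta$ is the reduction factor. It also says that, up to logarithmic factors, the relevant bandwidths end at $n^{-1/(4+r)}$ and the risk is $n^{-4/(4+r)}$.

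The argument in [1] uses six lemmas, including two uniform Berry–Esseen approximations and a Gaussian tail bound. It then makes separate probability calculations for irrelevant coordinates, early stopping and late stopping. The closest later work is by Nguyen [4] and by Nguyen, Lacour and Rivoirard [5]. They use compactly supported kernels and Bernstein's inequality, and they also cover conditional densities and other degrees of smoothness. Their algorithms, however, have a nonrandom threshold of order $(\log n)^{a/2}$ standard deviations, with $a>1$, and an additional stopping rule. The threshold in [1] is only about $\sqrt{2\log\log n}$ *estimated* standard deviations, which is too low for a union bound over the whole bandwidth grid.

Our proof rests on one observation: from one test of a coordinate to the next, its signal-to-noise ratio falls by at least a fixed factor. Hence only boundedly many tests in a run have an outcome that is in doubt, and only boundedly many runs need to be examined. For the same reason, the Chebyshev bounds along each run form a geometric series. One calculation then covers all three ways of failing.

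This use of geometric decay is, to our knowledge, new in the analysis of the rodeo. The other ingredients have precedents. The moment calculation is standard, and its version for compact support, with mean exactly zero in irrelevant directions, appears in [4, Lemma 6] and [5, Remark 3]. Our deterministic bandwidth bounds parallel those of [1] and [4, Theorem 2]. Writing the bias as an integral of bandwidth derivatives comes from [3]. A union bound over the tree of possible histories is familiar in adaptive data analysis; see Blum and Hardt [6].

Section 2 recalls the algorithm, and Section 3 shows why the printed statement must be corrected. Section 4 gives the corrected theorem. Section 5 treats kernels with unbounded support, and Section 6 concludes. The main proof is in Appendix A and does not depend on Sections 3 or 5.

## 2 The Local Rodeo

Fix an interior point $x$ and an even probability density $K$. For $h=(h_1,\dots,h_d)$ put $V=V(h)=h_1\cdots h_d$ and

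$$\widehat f_h(y)=\frac1{nV}\sum_{i=1}^n\prod_{k=1}^dK\Big(\frac{X_{ik}-y_k}{h_k}\Big). \tag{2}$$

With $J(u)=(uK(u))'$, the derivative $Z_j=\partial\widehat f_h(x)/\partial h_j$ is the average over $i$ of

$$Z_{ji}=-\frac1{h_jV}\,J\Big(\frac{X_{ij}-x_j}{h_j}\Big)\prod_{k\ne j}K\Big(\frac{X_{ik}-x_k}{h_k}\Big). \tag{3}$$

Let $s_j^2$ be the sample variance of these terms, divided by $n$. The algorithm, shown in Figure 1, uses constants $\beta\in(0,1)$ and $c_0>0$ and the threshold $\tau=\sqrt{2\log(nc_n)}$. The default in [1] is $nc_n=d\log n$.

> 1. Start with every coordinate active and every bandwidth equal to $h_0=c_0/\log\log n$.
> 2. In each round, test the active coordinates $j$ in order, at the current $h$. If $|Z_j|>\tau s_j$, *shrink*: replace $h_j$ by $\beta h_j$. Otherwise *freeze*: make $j$ inactive.
> 3. When none is active, return the bandwidths $h^*$ and the number of rounds $T_n$.

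Figure 1: *The density rodeo of [1].*

For nonrandom $h$, define

$$\mu_j=\mathbf EZ_j,\qquad \sigma_j^2=\mathbf{Var}\,Z_j,\qquad \rho_j=\frac{|\mu_j|}{\sigma_j},\qquad \kappa_j=\frac{\mathbf E(Z_{j1}-\mu_j)^4}{(\mathbf{Var}\,Z_{j1})^2}.$$

As in the proof of Theorem 2 of [1], the risk $\mathcal R(h)$ is computed for nonrandom $h$ and then evaluated at $h^*$.

We write $v_2=\int u^2K(u)\,du$. The symbols $\widetilde O$ and $\widetilde O_P$ hide powers of $\log n$. A positive sequence is $\widetilde\Theta(1)$ if both it and its reciprocal are $\widetilde O(1)$. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ stays between positive constants. These relations are uniform in $j$ and in $h\in(0,h_0]^d$, and $n$ is always taken large.

## 3 Examples

Let $d=2$, $r=1$, $x=(\frac12,\frac12)$ and

$$f(y)=\tfrac34(1+y_1^2),\qquad y\in[0,1]^2 .$$

Suppose that $\tau\to\infty$ and $\tau=\widetilde O(1)$, as for the default threshold. This density satisfies the assumptions of [1] with a uniform baseline. The printed theorem therefore predicts $h_2^*=h_0$ and, up to logarithmic factors, $h_1^*=n^{-1/5}$ and risk $n^{-4/5}$.

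**Example 1** (The irrelevant bandwidth moves). The kernel assumption of [1] requires $K$ and $K'/K$ to be bounded, which forces $K(u)\ge K(0)e^{-C|u|}$. *For every such kernel, and also for the Gaussian, $\mathbf P(h_2^*=h_0)\to0$.*

Indeed, $\mathbf E\widehat f_h(x)=G(h_1)\int_{|u|\le1/(2h_2)}K(u)\,du$ with $G(h_1)\to f(x)$. Thus

$$\mu_2=-G(h_1)\,h_2^{-2}K\big(1/(2h_2)\big). \tag{4}$$

The first test of coordinate 2 takes place at $(h_0,h_0)$ or $(\beta h_0,h_0)$. At both points, $|\mu_2|\ge n^{-o(1)}$. Also $|Z_{2i}|\le Ch_0^{-4}$, so $\sigma_2$ and $\tau s_2$ are at most $n^{-1/2+o(1)}$. By Chebyshev's inequality, $h_2$ shrinks with probability tending to one.

This locates the gap in [1]. Its Lemma 3 gives only $\mu_j=o(h_j)$ for irrelevant $j$, whereas its proof of Theorem 1 needs $\mu_j$ to lie below the threshold.

**Example 2** (Heavy tails change the exponent). The kernel $K(u)=\frac2\pi(1+u^2)^{-2}$ satisfies the assumption of [1]. *For this kernel, $h_1^*\asymp(\tau^2/n)^{7/40}$ and $T_n\sim\frac7{40}\log_{1/\beta}n$ with probability tending to one.* So the claims about relevant bandwidths and running time also need a tail condition. The proof is in Appendix B.

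**Example 3** (The boundary dominates the risk). *For every bounded even density $K$ and all $h\in(0,h_0]^2$,*

$$\mathbf E\int_{[0,1]^2}(\widehat f_h-f)^2\ge cn^{-1/2}.$$

To see this, take $y_1\in[\frac14,\frac34]$ and $0\le y_2\le h_2/(4\|K\|_\infty)$. At least a quarter of the kernel's mass falls outside the square, so $\mathbf E\widehat f_h(y)\le\frac34f(y)+o(1)$. The integrated squared bias is therefore at least $ch_2$. On $[\frac14,\frac34]^2$ the variance is asymptotic to $f(y)\|K\|_2^4/(nh_1h_2)$, so its integral is at least $c/(nh_2)$. Finally, $h_2+1/(nh_2)\ge2n^{-1/2}$.

## 4 Asymptotic Properties

We work under four assumptions. The density, the point $x$ and the dimension may depend on $n$.

**Assumption 1 (A1)** *Kernel: $K$ is an even $C^1$ probability density supported in $[-1,1]$.*

**Assumption 2 (A2)** *Tuning: $r\ge1$ is fixed, $h_0^{-d}=\widetilde O(1)$, $\tau=\widetilde O(1)$ and $\tau^2/d\to\infty$.*

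**Assumption 3 (A3)** *Sparsity: on the box $B=x+[-h_0,h_0]^d\subset(0,1)^d$, the density is $C^2$ and $f_{jj}=0$ for all $j>r$.*

**Assumption 4 (A4)** *Hessian: $f(x)$ and $|f_{jj}(x)|$, $j\le r$, are $\widetilde\Theta(1)$. Uniformly in $y\in B$, we have $f(y)\sim f(x)$ and $f_{jj}(y)\sim f_{jj}(x)$ for $j\le r$.*

A1 replaces the kernel assumption refuted by Example 1. A3 follows from the smoothness assumed in [1] and the model (1).

A2 and A4 spell out conditions that [1] states or uses. Its equation (143) needs $h_0^{-d}=\widetilde O(1)$, that is, $d=O(\log\log n/\log\log\log n)$. Its equation (139) needs $nc_n\ge(\log n)^{1-o(1)}$, which then gives $\tau^2/d\to\infty$. For fixed $d$, we allow $nc_n$ to diverge arbitrarily slowly. For a fixed density and point, A4 says only that $f(x)>0$ and $f_{jj}(x)\ne0$ for $j\le r$. Note that A2 makes $C^d=\widetilde\Theta(1)$ for every constant $C>0$.

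Let $U$ have $d$ independent coordinates with density $K$. Write $U^{j,t}$ for $U$ with its $j$th coordinate multiplied by $t$, and multiply vectors coordinatewise.

**Lemma 1** *Under A1–A4,*

$$\mu_j=h_j\int_0^1\mathbf E\big[U_j^2f_{jj}(x+hU^{j,t})\big]\,dt. \tag{5}$$

*In particular, $\mu_j=0$ for $j>r$ and $\mu_j\sim v_2f_{jj}(x)h_j$ for $j\le r$. Moreover,*

$$\sigma_j^2\sim\frac{f(x)\|J\|_2^2\|K\|_2^{2(d-1)}}{nh_j^2V},\qquad \kappa_j=\frac{\widetilde O(1)}V. \tag{6}$$

A *run* is any complete sequence of decisions to shrink or freeze in Figure 1, whether or not the data produce it. A run determines the pairs $(j,h)$ that are tested. Call a test *strong* if $\rho_j\ge4\tau$, *weak* if $\rho_j\le\tau/4$, and *doubtful* otherwise. A run is *regular* if it shrinks at every strong test and freezes at every weak test. None of these notions depends on the data.

**Lemma 2** *Assume A2, with any kernel. Suppose that there are constants $q$ and $\gamma<1$ such that:*

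*(a) $\rho_j=0$ for $j>q$. For $j\le q$, in any run, the value of $\rho_j$ at a test of $j$ is at most $\beta$ times its value at the preceding test of $j$.*

*(b) $\kappa_j=\widetilde O(1)/V$, and $V\ge n^{-\gamma}$ throughout every regular run.*

*Then there are $O(1)$ regular runs, and the rodeo follows one of them with probability $1-O(d/\tau^2)$.*

**Theorem 1** *Under A1–A4, there are sequences $a_n,b_n=\widetilde\Theta(1)$ and a nonrandom family of $O(1)$ runs with the following properties. The rodeo follows a run in the family with probability $1-O(d/\tau^2)\to1$, and every run in the family satisfies*

$$\frac{\log_{1/\beta}(na_n)}{4+r}\le T_n\le\frac{\log_{1/\beta}(nb_n)}{4+r}, \tag{7}$$

$$h_j^*=h_0\quad\text{for all } j>r, \tag{8}$$

$$h_0(nb_n)^{-1/(4+r)}\le h_j^*\le h_0(na_n)^{-1/(4+r)}\quad\text{for all } j\le r. \tag{9}$$

These are the conclusions (53)–(55) of [1]. For the risk we remove the boundary layer responsible for Example 3, and put $D=(h_0,1-h_0)^d$.

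**Theorem 2** *Assume A1–A4. Let $L(h)$ be either $(\widehat f_h(x)-f(x))^2$ or $\int_D(\widehat f_h-f)^2$, and let $\mathcal R(h)=\mathbf EL(h)$. In the integrated case, assume also that A3 holds throughout the open cube and that $\int f_{jj}^2=\widetilde O(1)$ for $j\le r$. Then*

$$\mathcal R(h^*)=\widetilde O_P\big(n^{-4/(4+r)}\big)\qquad\text{and}\qquad L(h^*)=\widetilde O_P\big(n^{-4/(4+r)}\big). \tag{10}$$

The conditions for the integrated case correspond to the global model (1) and to condition (38) of [1].

**Proof:** Identity (5) holds, with the same proof, at each point $y$ involved in the loss. Integrating it along the segment from $0$ to $h$ gives

$$\mathbf E\widehat f_h(y)-f(y)=\sum_{j\le r}h_j^2\int_0^1\!\!\int_0^1s\,\mathbf E\big[U_j^2f_{jj}(y+shU^{j,t})\big]\,dt\,ds .$$

This is $\widetilde O(1)\sum_{j\le r}h_j^2$, at $x$ by A4 and in $L^2(D)$ by Minkowski's inequality. The variance is at most $2f(x)\|K\|_2^{2d}/(nV)$ at $x$, and its integral is at most $\|K\|_2^{2d}/(nV)$.

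Let $\mathcal H_n$ be the set of outputs of the runs in Theorem 1. By (8) and (9), $\mathcal R(h)=\widetilde O(n^{-4/(4+r)})$ on $\mathcal H_n$, which proves the first claim. When $h^*\in\mathcal H_n$ we have $L(h^*)\le\sum_{h\in\mathcal H_n}L(h)$. The sum has $O(1)$ terms, so Markov's inequality proves the second claim. ■

## 5 Extensions

The experiments in [1] use the Gaussian kernel, for which Example 1 rules out (8). The following result covers that kernel, as well as light-tailed kernels allowed by [1], such as the logistic. Put $\delta_j=\min(x_j,1-x_j)$.

**Theorem 3** *Assume A2, with $f$, $d$ and $x$ fixed. Let $f$ be positive and $C^2$ on $[0,1]^d$, with $f_{jj}\equiv0$ for $j>r$ and $f_{jj}(x)\ne0$ for $j\le r$. Let $K$ be a positive even $C^1$ density such that $uK'(u)$ is bounded and $K'(u)\le-cK(u)$ for some $c>0$ and all large $u$. Then Theorem 1 holds with (8) replaced by*

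$$c'/\log n\le h_j^*\le h_0\quad\text{for all } j>r,$$

*for some $c'>0$. The bounds (10) hold for the pointwise loss and for the loss integrated over $\prod_j[\delta_j,1-\delta_j]$.*

## 6 Conclusions

Once the boundary is accounted for, the rodeo theorem follows from a moment calculation and a count of runs. The proof handles the estimated variances and the low threshold of the original algorithm. Its constants are crude when $\beta$ is near one. Like the bound in [1], our risk bounds hold in probability and concern the bandwidths selected at one point. We make no claim about $\mathbf EL(h^*)$, or about the integrated error when the rodeo is rerun at every point.

## A Proofs

**Proof of Lemma 1.** Differentiating $\mathbf E\widehat f_h(x)=\mathbf Ef(x+hU)$ gives $\mu_j=\mathbf E[U_jf_j(x+hU)]$. Since $U_j$ is centered and independent of $U^{j,0}$, we may subtract $\mathbf E[U_jf_j(x+hU^{j,0})]=0$. The fundamental theorem of calculus now gives (5), and A3 and A4 give the two statements about $\mu_j$.

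By (3) and A4,

$$\mathbf EZ_{j1}^2=\frac1{h_j^2V}\int J(u_j)^2\prod_{k\ne j}K(u_k)^2\,f(x+hu)\,du\sim\frac{f(x)\|J\|_2^2\|K\|_2^{2(d-1)}}{h_j^2V}.$$

Because $\int J=0$, we may replace $f$ by $f-f(x)$ in the integral defining $\mathbf EZ_{j1}$. On $B$ we have $f-f(x)=o(f)$, so $\mu_j=o(\mathbf E|Z_{j1}|)$ and $\mu_j^2=o(\mathbf EZ_{j1}^2)$. This proves the variance formula. Finally, $|Z_{j1}|\le M=C^d/(h_jV)$, so $\kappa_j\le4M^2/\mathbf{Var}\,Z_{j1}=\widetilde O(1)/V$. ■

**Proof of Lemma 2.** *Counting runs.* By (a), a run contains at most $m=\lceil\log_{1/\beta}16\rceil$ doubtful tests of each $j\le q$, and none of any other coordinate. A regular run is determined by how many doubtful tests of each coordinate end in shrinking. Hence there are at most $(m+1)^q$ regular runs.

*One test.* Fix $(j,h)$. Say that this test *errs* if it is strong and $|Z_j|\le\tau s_j$, or weak and $|Z_j|>\tau s_j$. By the usual formula for the variance of a sample variance, $s_j^2/\sigma_j^2$ has mean 1 and variance $(\kappa_j-\frac{n-3}{n-1})/n\le\kappa_j/n$. By Chebyshev's inequality, $\sigma_j/2\le s_j\le2\sigma_j$ except with probability at most $2\kappa_j/n$.

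When $s_j$ is in this range, an error at a strong test requires $|Z_j-\mu_j|\ge|\mu_j|/2$, which has probability at most $4/\rho_j^2$. An error at a weak test requires $|Z_j-\mu_j|\ge\tau\sigma_j/4$, which has probability at most $16/\tau^2$.

*One run.* Fix a regular run. Each coordinate has at most one weak test. By (a), its values of $\rho_j$ at strong tests, read backwards, are at least $4\tau,\ 4\tau/\beta,\ 4\tau/\beta^2,\dots$. By (b), the run has at most $d+\log_{1/\beta}n$ tests, each with $\kappa_j/n=\widetilde O(n^{\gamma-1})$. So the probability that some test on this run errs is at most

$$d\Big(\frac{16}{\tau^2}+\frac1{4\tau^2}\sum_{k\ge0}\beta^{2k}\Big)+\widetilde O(n^{\gamma-1})=O(d/\tau^2).$$

If the rodeo's own run is not regular, consider its first error. The decisions before it can be continued to a regular run, and that run contains the erring test. A union bound over the $O(1)$ regular runs completes the proof. ■

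**Proof of Theorem 1.** We take the family of regular runs. By Lemma 1, $\rho_j=0$ for $j>r$, and

$$\rho_j^2/\tau^2\sim n\,w_j\,h_j^4\,V\qquad(j\le r), \tag{11}$$

where $w_j=\widetilde\Theta(1)$ does not depend on $h$. Between consecutive tests of $j$, the product $h_j^4V$ is multiplied by at most $\beta^5$. This gives condition (a) of Lemma 2 with $q=r$. In particular, every regular run ends.

Fix a regular run. Tests of irrelevant coordinates are weak, which gives (8). The product of the irrelevant bandwidths is therefore $\widetilde\Theta(1)$. By (11), there are $w_-,w_+=\widetilde\Theta(1)$, the same for all regular runs, such that a test of $j\le r$ is

$$\text{strong if }\ nw_-h_j^4\,h_1\cdots h_r\ge1,\qquad\text{weak if }\ nw_+h_j^4\,h_1\cdots h_r\le1 .$$

When $j$ is tested, every bandwidth is at least $\beta h_j$. The test is therefore strong if $h_j\ge\overline h:=\beta^{-1}(nw_-)^{-1/(4+r)}$. Hence $h_j^*<\overline h$ for all $j\le r$.

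Since $\overline h<h_0$, coordinate $j$ shrinks at least once. At the last test where it does so, $h_j=h_j^*/\beta$. Every relevant bandwidth is then at most $\overline h/\beta$, because the frozen ones are below $\overline h$ and the active ones are at most $h_j$. That test is not weak, so $nw_+(h_j^*/\beta)^5(\overline h/\beta)^{r-1}>1$. Equivalently,

$$h_j^*>\underline h:=\big(\beta^{8+2r}w_-/w_+\big)^{1/5}\,\overline h .$$

Define $a_n$ and $b_n$ by $\overline h=h_0(na_n)^{-1/(4+r)}$ and $\beta\underline h=h_0(nb_n)^{-1/(4+r)}$. Both are $\widetilde\Theta(1)$, and (9) holds. So does (7), since $T_n=1+\max_j\log_{1/\beta}(h_0/h_j^*)$.

Finally, $V\ge V(h^*)=\widetilde\Theta(1)\,n^{-r/(4+r)}$ throughout the run. Together with (6), this gives condition (b), and Lemma 2 applies. ■

## B Kernels with Unbounded Support

**Lemma 3** *In the setting of Theorem 3 or Example 2, the estimates (6) hold, and*

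$$\mu_j\sim v_2f_{jj}(x)h_j\quad(j\le r),\qquad |\mu_j|\asymp h_j^{-2}K(\delta_j/h_j)\quad(j>r).$$

**Proof of Lemma 3.** In both settings $J$ is bounded. It is also integrable, since $K$ is eventually decreasing. The density is bounded, and continuous at $x$, so the estimate of $\mathbf EZ_{j1}^2$ in Lemma 1 holds by dominated convergence. Also $|\mu_j|\le C/h_j$, so $\mu_j^2=O(V)\,\mathbf EZ_{j1}^2$ is negligible. The bound on $\kappa_j$ is unchanged. This proves (6).

For $\varphi\in C^2[0,1]$, $z\in(0,1)$ and $I=[-z/t,(1-z)/t]$, Leibniz's rule gives

$$\begin{aligned}\frac d{dt}\int_IK(u)\varphi(z+tu)\,du={}&t\int_Iu^2K(u)\int_0^1\varphi''(z+stu)\,ds\,du+\varphi'(z)\int_IuK(u)\,du\\&-\frac1{t^2}\Big[zK\Big(\frac zt\Big)\varphi(0)+(1-z)K\Big(\frac{1-z}t\Big)\varphi(1)\Big].\end{aligned} \tag{12}$$

To obtain $\mu_j$, apply this to $f$ in its $j$th coordinate, with $z=x_j$ and $t=h_j$. Then integrate against the other kernel factors, whose mass inside the cube tends to one.

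The first term contributes $h_j(v_2f_{jj}(x)+o(1))$ for $j\le r$, and zero for $j>r$. Since $f$ is bounded above and away from zero, the last term has size $\asymp h_j^{-2}K(\delta_j/h_j)$, which is $o(h_j)$. In Example 2 the middle term vanishes by symmetry. In Theorem 3 it is $O\big(\int_{\delta_j/h_j}^\infty uK(u)\,du\big)=O\big(h_j^{-1}K(\delta_j/h_j)\big)$, which is negligible beside the last term. ■

**Proof of Theorem 3.** By Lemma 3, (11) still holds, and

$$\rho_j\asymp h_j^{-1}K(\delta_j/h_j)\sqrt{nV}\qquad(j>r).$$

The tail condition gives $K(u/\beta)/K(u)\to0$ as $u\to\infty$. So condition (a) of Lemma 2 holds with $q=d$.

It also gives $K(u)\le Ce^{-c|u|}$, so a test of $j>r$ is weak once $h_j$ is below a small multiple of $1/\log n$. In a regular run, the irrelevant bandwidths therefore stay above $c'/\log n$ and freeze within $O(\log\log n)$ rounds. Their product is $\widetilde\Theta(1)$ throughout, and the rest of the proof of Theorem 1 applies unchanged.

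Let $h$ be the output of a regular run. Each coordinate froze with $\rho_j<4\tau$, and $V$ could only decrease afterwards, so $\rho_j(h)=O(\tau)$. Take $y\in\prod_j[\delta_j,1-\delta_j]$, a box that contains $x$. Since $u^2K(u)$ is eventually decreasing, (12) shows that the $j$th mean derivative at the point $y$ and bandwidth $sh$ is $O(|\mu_j(h)|)$, uniformly in $y$ and $s\in(0,1]$. Integrating over $s$ gives

$$|\mathbf E\widehat f_h(y)-f(y)|\le C\sum_jh_j\sigma_j\rho_j=O\big(\tau/\sqrt{nV}\big).$$

The variance is $O(1/(nV))$, so $\mathcal R(h)=\widetilde O(n^{-4/(4+r)})$. Now (10) follows as in Theorem 2. ■

**Proof for Example 2.** By Lemma 3 and (4), there are constants $C_1,C_2>0$ with

$$\rho_1^2\sim C_1nh_1^5h_2,\qquad \rho_2^2\sim C_2nh_1h_2^7 .$$

Hence condition (a) of Lemma 2 holds with $q=2$. Put $\eta=(\tau^2/n)^{1/8}$ and consider a regular run. While both coordinates are active, $h_1\asymp h_2$, so

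$$\rho_2^2/\tau^2\asymp(h_2/\eta)^8,\qquad \rho_1^2/\tau^2\asymp\eta^{-2}(h_2/\eta)^6 .$$

Thus coordinate 2 freezes first, at $h_2^*\asymp\eta$, while the tests of coordinate 1 are still strong. Coordinate 1 then freezes when $h_1^5\eta\asymp\eta^8$, that is, at $h_1^*\asymp(\tau^2/n)^{7/40}$. This also gives the stated $T_n$. Since $V(h^*)\asymp(\tau^2/n)^{3/10}$, condition (b) holds, and Lemma 2 applies. ■
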